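# A SHORT GEOMETRIC PROOF OF THE FERRÉ–JOUVE THEOREM ON A CLASS OF DIGRAPHS

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ – Une preuve géométrique courte du théorème de Ferré et Jouve.
*Ferré et Jouve ont déterminé le spectre de la matrice de Torgerson des graphes orientés $G_{p,q}$ pour la dissimilarité de Czekanovsky-Dice. Nous le retrouvons, pour tous $p,q\ge1$, en construisant les axes principaux à partir de trois simplexes réguliers. Pour $2\le p\le q^2$, la construction montre aussi que le lien simple, appliqué aux $p+q-1$ premières coordonnées, agrège le puits en premier.*

MOTS CLÉS – Coordonnées principales, Matrice de Torgerson, Simplexe régulier, Graphe orienté.

SUMMARY – *Ferré and Jouve determined the spectrum of the Torgerson matrix of the digraphs $G_{p,q}$ under the Czekanovsky-Dice dissimilarity. We recover it, for all $p,q\ge1$, by building the principal axes from three regular simplices. For $2\le p\le q^2$, the construction also shows that single linkage on the first $p+q-1$ coordinates aggregates the sink first.*

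KEYWORDS – Principal coordinates, Torgerson matrix, Regular simplex, Digraph.

## 1 INTRODUCTION

One way to look for structure in a network is to place its vertices in a Euclidean space and cluster the resulting points. Ferré and Jouve [1] used this method to detect sets of vertices from which few arcs leave. Their main theorem [1, Theorem 4.4] gives the spectrum of the matrix $W$ that governs the embedding of a model family $G_{p,q}$. Its proof, the only one we know of, reduces a block determinant by row and column operations and analyses two quadratic factors. The last root is simplified by computer algebra.

We give a proof that expands no determinant and computes no entry of $W$. The vertices outside the sink form a product of two regular simplices, and the sink forms a third. The two parts lie in orthogonal directions, and one further axis joins their centres. These coordinates are centred and orthogonal, so they are already the principal ones, and each eigenvalue is a weight times the squared length of a column.

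The ingredients are classical. The passage from distances to a centred Gram matrix and its principal axes is due to Young and Householder [9], Torgerson [8] and Gower [2]. Row and column contrasts come from the two-way analysis of variance (see [7]). The splitting of principal coordinates over a product space appears in [4, Section 6.2] and [5, Section 4.1]. A product of two simplices represents a product of complete graphs in [10, Theorem 9], and orthogonal spherical pieces represent joins of graphs in [6]. Equitable partitions [3, Lemma 1] would give another route to the theorem, which leaves a quotient matrix and the diagonal blocks to be diagonalised. Our contribution is to recognise the configuration behind $G_{p,q}$. None of these results is assumed below.

Let $p,q\ge1$ be integers. The digraph $G_{p,q}$ has $n=q(p+1)$ vertices, divided into $p$ *outer cliques* and a *sink*:
$$K^a=\{(a,1),\dots,(a,q)\}\quad(1\le a\le p),\qquad K^{p+1}=\{1^*,\dots,q^*\}.$$
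Each of these sets carries all possible arcs, loops included. The only other arcs are $(a,i)\to i^*$. We write $\Gamma^+(x)$ and $\Gamma^-(x)$ for the sets of out-neighbours and in-neighbours of $x$.

We proceed in three steps:

1. Section 2 defines the dissimilarity and the matrix $W$.
2. Section 3 shows the construction on $G_{3,3}$.
3. Section 4 proves the theorem for all $p$ and $q$, removing a spurious constant factor from the printed statement (Remark 4.1). It then derives the embedding for $p\le q^2$ and the aggregation of the sink for $2\le p\le q^2$.

## 2 THE DISSIMILARITY AND ITS EMBEDDING

The squared dissimilarity of [1] is the mean of the Czekanovsky-Dice indices of the out- and in-neighbourhoods. Since $|A\,\Delta\,B|=|A|+|B|-2|A\cap B|$, it equals
$$
d^2(x,y)=\frac12\sum_{\pm}\frac{|\Gamma^\pm(x)\,\Delta\,\Gamma^\pm(y)|}{|\Gamma^\pm(x)|+|\Gamma^\pm(y)|}
=1-\sum_{\pm}\frac{|\Gamma^\pm(x)\cap\Gamma^\pm(y)|}{|\Gamma^\pm(x)|+|\Gamma^\pm(y)|}.\tag{1}
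$$

Let $D$ be the matrix with entries $d^2(x,y)$, let $\mathbf 1$ be the all-ones column, and let a prime denote transposition. The *Torgerson matrix* is
$$W=-\tfrac12\,CDC,\qquad C=I_n-\tfrac1n\mathbf 1\mathbf 1'.$$

Suppose that $W$ is positive semidefinite. Choose orthonormal eigenvectors for its positive eigenvalues, taken in decreasing order, and multiply each by the square root of its eigenvalue. The resulting columns are the *principal coordinates* of the vertices. We write $\pi_k(x)$ for the first $k$ coordinates of the vertex $x$.

## 3 AN ILLUSTRATIVE EXAMPLE: THREE TRIANGLES FOR $G_{3,3}$

In $G_{3,3}$, the squared distance between two outer vertices is $7/8$ if only their first labels differ, $1/8$ if only their second labels differ, and $1$ if both differ. The relation $7/8+1/8=1$ is Pythagoras' theorem. The nine outer vertices thus form the product of two equilateral triangles, of squared circumradius $1/3$. The sink is an equilateral triangle of squared side $1/4$ and squared circumradius $1/12$.

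Every squared distance between the two parts equals $47/63$. We therefore place the parts in orthogonal spaces and separate their centres, along a seventh axis, by a squared distance
$$\eta=\frac{47}{63}-\frac13-\frac1{12}=\frac{83}{252}.$$

Once centred, the seven coordinate columns are orthogonal. Their sums of squares are
$$\frac{21}{16},\ \frac{21}{16},\qquad\frac{83}{112},\qquad\frac3{16},\ \frac3{16},\qquad\frac18,\ \frac18 .$$
The three plateaux of eigenvalues observed in [1, Section 3.1] correspond to the three triangles. The value $0.289$ reported there for the sink is its circumradius $1/\sqrt{12}$.

## 4 PROOFS FOR THE DIGRAPHS $G_{p,q}$

We write $\delta_{ij}$ for the Kronecker symbol and set
$$\beta=\frac1{4(q+1)},\qquad\alpha=\frac12-\beta,\qquad\gamma=\frac p{4(p+q)},\qquad c=\frac1{2q+1}+\frac1{2q+p}.$$
We first recompute the distances of [1, Proposition 4.1], in a form that displays the product structure.

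PROPOSITION 4.1 *For all labels $a,b,i,j$,*
$$
\begin{aligned}
d^2\big((a,i),(b,j)\big)&=2\alpha(1-\delta_{ab})+2\beta(1-\delta_{ij}),\\
d^2(i^*,j^*)&=2\gamma(1-\delta_{ij}),\\
d^2\big((a,i),j^*\big)&=1-c.
\end{aligned}
$$

*Proof.* The neighbourhoods are
$$\Gamma^+(a,i)=K^a\cup\{i^*\},\qquad\Gamma^-(a,i)=K^a,$$
$$\Gamma^+(j^*)=K^{p+1},\qquad\Gamma^-(j^*)=K^{p+1}\cup\{(1,j),\dots,(p,j)\}.$$
In the three cases, (1) gives respectively
$$1-\frac{q\delta_{ab}+\delta_{ij}}{2(q+1)}-\frac{\delta_{ab}}2,\qquad
1-\frac12-\frac{q+p\delta_{ij}}{2(p+q)},\qquad
1-\frac1{2q+1}-\frac1{2q+p}.$$
These are the stated values. ∎

### 4.1 Eigenvalues of $W$

The following lemma is the classical principle behind principal coordinates. We allow weights of either sign, so that no positivity has to be checked.

LEMMA 4.2 *Let $f_1,\dots,f_s\in\mathbb R^n$ be nonzero, pairwise orthogonal and orthogonal to $\mathbf 1$. Suppose that, for some real weights $t_1,\dots,t_s$,*
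$$d^2(x,y)=\sum_k t_k\big(f_k(x)-f_k(y)\big)^2\quad\text{for all }x,y.\tag{2}$$
*Then $Wf_k=t_k\|f_k\|^2f_k$ for each $k$, and $W$ vanishes on the orthogonal complement of $f_1,\dots,f_s$.*

*Proof.* Expanding the squares gives $D=g\mathbf 1'+\mathbf 1g'-2\sum_kt_kf_kf_k'$, where $g(x)=\sum_kt_kf_k(x)^2$. Since $C\mathbf 1=0$ and $Cf_k=f_k$, we get $W=\sum_kt_kf_kf_k'$. Both claims follow. ∎

THEOREM 4.3 (Ferré and Jouve) *For all $p,q\ge1$,*
$$\det(\lambda I_n-W)=\lambda^{(p-1)(q-1)+1}(\lambda-\lambda_1)^{p-1}(\lambda-\lambda_2)(\lambda-\lambda_3)^{q-1}(\lambda-\lambda_4)^{q-1},$$
*where*
$$\lambda_1=\frac q4\Big(1+\frac q{q+1}\Big),\qquad\lambda_3=\frac p{4(q+1)},\qquad\lambda_4=\frac p{4(p+q)},$$
$$\lambda_2=\frac q2-\frac{p^2+4p+1}{4(p+1)}+\frac p{2(p+1)(2q+1)}+\frac1{4(q+1)}+\frac{p^2}{2(p+1)(2q+p)}+\frac{p^2}{4(p+q)}.$$

*Proof.* Take an orthogonal matrix of order $m$ with one constant column, and let $H_m$ be obtained by deleting that column. The columns of $H_m$ are orthonormal and have sum zero. Its rows form a regular simplex: they have squared length $1-1/m$ and mutual squared distance $2$. (For $m=1$ there is a single, empty row.)

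Let $u_1,\dots,u_p$ be the rows of $H_p$ and $v_1,\dots,v_q$ those of $H_q$. Put
$$\eta=1-c-\alpha\Big(1-\frac1p\Big)-(\beta+\gamma)\Big(1-\frac1q\Big).\tag{3}$$
The following table defines $s=p+2q-2$ columns $f_k$, indexed by the vertices, together with their weights.

| | group 1 | group 2 | group 3 | group 4 |
|---|:-:|:-:|:-:|:-:|
| number of columns | $p-1$ | $1$ | $q-1$ | $q-1$ |
| **row of the vertex $(a,i)$** | $u_a$ | $\frac1{p+1}$ | $v_i$ | $0$ |
| **row of the vertex $j^*$** | $0$ | $-\frac p{p+1}$ | $0$ | $v_j$ |
| weight of each column | $\alpha$ | $\eta$ | $\beta$ | $\gamma$ |
| squared length of each column | $q$ | $\frac{pq}{p+1}$ | $p$ | $1$ |

Identity (2) holds by Proposition 4.1. For two outer vertices, or two sink vertices, this is because distinct rows of $H_m$ are at squared distance $2$. For one vertex of each kind, it is the definition (3) of $\eta$.

The column of group 2 has sum zero. Every other column has sum zero both on the outer vertices and on the sink, so it is orthogonal to $\mathbf 1$ and to group 2. Columns in the same group are orthogonal because those of $H_m$ are. Groups 1 and 3 are orthogonal because $\sum_{a,i}u_a'v_i=(\sum_au_a)'(\sum_iv_i)=0$. Their supports are disjoint from that of group 4.

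Lemma 4.2 now gives the whole spectrum. The four groups contribute the eigenvalues
$$q\alpha=\lambda_1,\qquad\frac{pq}{p+1}\,\eta,\qquad p\beta=\lambda_3,\qquad\gamma=\lambda_4,$$
once per column, and the remaining $n-s=(p-1)(q-1)+1$ eigenvalues are zero.

It remains to write the second value in the stated form. From (3) and $\alpha=\frac12-\beta$,
$$pq\,\eta=\frac{q(p+1)}2+(p-q)\beta-p(q-1)\gamma-pqc.\tag{4}$$
Substitute
$$(p-q)\beta=(p+1)\beta-\frac14,\qquad(q-1)\gamma=\frac p4-(p+1)\gamma,\qquad qc=1-\frac1{2(2q+1)}-\frac p{2(2q+p)},$$
and divide by $p+1$. The result is $\lambda_2$. ∎

Remark 4.1 *The identity printed in [1] has $|\det(W-\lambda I_n)|$ on the left and an extra factor $(q/\lambda_1)^{q-1}$ on the right. This factor exceeds $1$ for $q\ge2$, and it must be removed because $\det(\lambda I_n-W)$ is monic. The roots and multiplicities above are exactly those of [1], where one of the zero roots is named $\lambda_5$.*

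The proof of the theorem is complete. The same formulas give the order of the eigenvalues, which is [1, Consequence 4.5].

Consequence 4.4 *We always have $\lambda_1>\lambda_2$ and $\lambda_3\ge\lambda_4>0$, with $\lambda_3=\lambda_4$ only for $p=1$. If $p\le q^2$, then $\lambda_2>\lambda_3$.*

*Proof.* The claims on $\lambda_3$ and $\lambda_4$ follow by comparing denominators. By (4) and $qc>1/3$,
$$(p+1)(\lambda_1-\lambda_2)=p\Big(qc-\frac14+(q-1)\gamma\Big)>0.$$

Now let $p\le q^2$, so that $\gamma\le q\beta$. By (3),
$$\frac{p+1}{pq}(\lambda_2-\lambda_3)=\frac12+\frac\alpha p-c-\frac{p\beta+(q-1)\gamma}q\ \ge\ 3\beta+\frac\alpha p-c,$$
because the last fraction is at most $(2q-1)\beta=\frac12-3\beta$. If $q=1$, then $p=1$ and the lower bound is $1/12$. If $q\ge2$, then
$$3\beta-\frac1{2q+1}=\frac1{4q}\cdot\frac q{q+1}\cdot\frac{2q-1}{2q+1}\ge\frac1{10q},$$
while the Cauchy–Schwarz inequality and $\alpha\ge3/8$ give
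$$\frac1{2q+p}\le\frac{(2/5)^2}{2q}+\frac{(3/5)^2}p<\frac1{10q}+\frac\alpha p.$$
Hence $c<3\beta+\alpha/p$, as required. ∎

### 4.2 Eigenvectors of $W$ and aggregation of the sink

In [1, Proposition 4.6], the shape of the eigenvectors is found by studying a linear system for each eigenvalue. Here the eigenvectors are the columns of the table.

PROPOSITION 4.5 *If $1\le p\le q^2$, then $W$ is positive semidefinite of rank $p+2q-2$, and one choice of principal coordinates is*
$$(a,i)\longmapsto\Big(\sqrt\alpha\,u_a,\ \frac{\sqrt\eta}{p+1},\ \sqrt\beta\,v_i,\ 0\Big),\qquad
j^*\longmapsto\Big(0,\ -\frac{p\sqrt\eta}{p+1},\ 0,\ \sqrt\gamma\,v_j\Big).$$
*If moreover $p\ge2$, any other choice differs from this one by an orthogonal transformation within each group.*

*Proof.* Consequence 4.4 gives $\lambda_1>\lambda_2>\lambda_3\ge\lambda_4>0$. Thus $\eta>0$ and the groups are in the right order. Multiplying $f_k/\|f_k\|$ by the square root of its eigenvalue gives $\sqrt{t_k}\,f_k$. For $p\ge2$ the four eigenvalues are distinct, so each group spans a whole eigenspace. ∎

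Consequence 4.6 *Let $2\le p\le q^2$ and $p+1\le k\le p+q-1$. For every choice of principal coordinates, the sink is the only one of $K^1,\dots,K^{p+1}$ that $\pi_k$ sends to a single point. For $k=p+q-1$, two distinct vertices have the same image only if both lie in the sink. Single linkage then aggregates the sink at height zero, strictly before any other merger.*

*Proof.* We use the coordinates of Proposition 4.5. Orthogonal transformations within the groups preserve each of the properties used.

The map $\pi_k$ discards group 4, the only group that distinguishes the sink vertices. On an outer clique, coordinate $p+1$ is a nonzero vector of sum zero, so it is not constant. For $k=p+q-1$, groups 1, 2 and 3 are kept in full. Group 2 separates the sink from the outer vertices, and the pair $(u_a,v_i)$ determines $(a,i)$. ∎

## NOTES

1. For $p<k<p+q-1$, the projection cuts through an eigenspace, and some outer vertices may also merge at height zero. For example, take $q=5$ and let the first two columns of $H_5$ be proportional to $(1,-1,0,0,0)'$ and $(1,1,-2,0,0)'$. Then $\pi_{p+2}(a,4)=\pi_{p+2}(a,5)$. This is why strict priority is stated for $k=p+q-1$.
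2. The perturbed digraphs and the simulations of [1, Section 4.3] are separate from the theorem and are not treated here.
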